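# Exact Closure of Dissimilarity-Based MDPs with the Optimal Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A dissimilarity-based Markov decision process (DMDP) steers the distribution of a state toward a target. The certificates of Shen et al. (2026) for learned policies assume that this distribution stays exactly in a finite-dimensional family, which they regard as an idealization for nonlinear systems. We determine how far this assumption can be met. Every system in $\mathbb R^d$ with bounded measurable drift, additive Gaussian noise, and $K$ actions has an exact closure with $(c_d+o(1))(\log K/\log\log K)^{d/(d+1)}$ parameters, where $c_d$ is explicit. The parameters are expectations of bounded random features, drawn without knowledge of the dynamics. The count is optimal, including the constant: we construct systems in which every optimal policy needs asymptotically that many continuous statistics. With an interval of actions, exact closure can fail in every finite dimension, but it still holds for the closed loop of each Lipschitz policy.

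## 1 Introduction

How many numbers must a controller know about a state distribution in order to steer it optimally? In the DMDP of Shen et al. (2026), one action is applied to all realizations of a stochastic system, and the cost is the dissimilarity between their distribution and a target. To certify learned policies, those authors pass to a family $\rho_\omega$, $\omega\in\Omega\subseteq\mathbb R^n$, that the dynamics map exactly into itself. They verify this closure for a scalar linear system and expect it to be rare in general. The reach of their certificates therefore depends on when a closed family exists and how large $n$ must be.

Several lines of work bear on this question. Mixture methods approximate the evolving distribution, and the best static approximation by finite Gaussian mixtures is understood. Their parameter counts diverge as the error tends to zero. Embedding theorems give exact coordinates on a set once its dimension is known. Table 1 summarizes these approaches, and Appendix B identifies the ideas we take from them.

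**Table 1: Comparison with related approaches.**

| Approach | Nonlinear controlled dynamics | Zero error | Size of the representation |
|---|---|---|---|
| Parameterized DMDP (Shen et al., 2026) | ✓ | assumed | not determined |
| Mixture propagation (Figueiredo et al., 2024) | uncontrolled | ✗ | grows with accuracy |
| Best finite mixtures (Ma et al., 2024) | static | ✗ | sharp order for $d=1$ |
| Generic embeddings (Hunt and Kaloshin, 1999) | a given set | ✓ | more than twice its dimension |
| This paper | ✓ | ✓ | sharp order and constant |

For $K$ actions, the answer is asymptotic to

$$
n_d(K):=c_d\left(\frac{\log K}{\log\log K}\right)^{\frac d{d+1}},\qquad
c_d:=2\left(\frac{2(d+1)^2}{d}\right)^{\frac d{d+1}}(d!)^{-\frac1{d+1}}. \tag{1}
$$

For scalar systems this is $\sqrt{32\log K/\log\log K}$. The constant depends on neither the noise level nor the bound on the drift. The paper makes three contributions.

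- **Exact closure for nonlinear dynamics.** Section 3 shows that $(1+o(1))n_d(K)$ random moments determine the distribution and evolve autonomously. The closure and compatibility assumptions of Shen et al. become conclusions.
- **A matching lower bound.** Section 4 constructs systems in which $(1-o(1))n_d(K)$ continuous statistics are needed merely to select an optimal action. This applies to every continuous fitting procedure and every policy architecture.
- **Continuous action sets.** Section 5 shows that $s_{k+1}=\tanh s_k+a_k+\xi_k$ has no finite-dimensional closure. Fixing a Lipschitz policy or quantizing the actions restores it.

## 2 Exact Closure of Dissimilarity-Based MDPs

Section 2.1 specifies the systems. Section 2.2 defines the two parameter counts and states the main theorem.

### 2.1 Distribution Dynamics

Fix $d\ge1$ and $R>0$, and let $Q=[-R,R]^d$. We consider

$$
s_{k+1}=g(s_k,a_k)+\xi_k,\qquad a_k\in\mathcal A, \tag{2}
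$$

where each $g(\cdot,a):\mathbb R^d\to Q$ is Borel and the $\xi_k$ are independent $N(0,I_d)$ vectors. Any fixed nondegenerate noise covariance reduces to this case by a linear change of variables.

Write $\|\cdot\|$ for the total variation norm, which is the $L^1$ norm for densities. Let $\varphi$ be the standard Gaussian density and put $G\mu=\varphi*\mu$. The distribution evolves by the linear operator

$$\mathcal T_a\rho=G\big(g(\cdot,a)_\#\rho\big).$$

All transition densities dominate $\inf_{y\in Q}\varphi(\cdot-y)$. Hence there is $\kappa=\kappa(d,R)<1$ such that, for probability measures,

$$
\|\mathcal T_a\rho-\mathcal T_a\rho'\|\le\kappa\|\rho-\rho'\|. \tag{3}
$$

Let $\mathcal N(X,t)$ be the least number of closed balls of radius $t$, centered at signed measures, that cover $X$. Fix $b\ge0$.

**Assumption 1 (Initial distributions).** The initial distributions form a nonempty set $\mathcal I$. There are $c,C>0$ such that $\mathcal N(\mathcal I,t)\le Ct^{-b}$ for $0<t\le1$, and every $\rho\in\mathcal I$ satisfies

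$$
\rho(|s|\ge t)\le Ce^{-ct^2}\quad(t\ge0),\qquad |\hat\rho(u)|\le Ce^{-c|u|^2}\quad(u\in\mathbb R^d). \tag{4}
$$

Here $\hat\rho$ is the characteristic function. Any compact family of nondegenerate Gaussians qualifies for a suitable $b$.

The *operating set* $\mathcal R$ is the smallest closed set that contains $\mathcal I$ and is invariant under every $\mathcal T_a$. A *target* is a distribution with $\mathcal T_{a_\star}\rho_\star=\rho_\star$ for some action $a_\star$. The optimal value is

$$
V_\star[\rho_0]=\inf_{a_0,a_1,\dots}\ \sum_{k\ge0}\mathbb D(\rho_k\|\rho_\star),\qquad \rho_{k+1}=\mathcal T_{a_k}\rho_k. \tag{OCP}
$$

Throughout, $\mathbb D$ is the total variation norm of the difference, the Kullback–Leibler divergence, or the squared 2-Wasserstein distance.

For finite $\mathcal A$, we have the Bellman identity $V_\star[\rho]=\mathbb D(\rho\|\rho_\star)+\min_aV_\star[\mathcal T_a\rho]$. Iterating it and using $V_\star\ge0$ shows that any minimizing selection $\psi_\star(\rho)$ is an optimal policy.

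### 2.2 Parameterizations and Their Size

A DMDP estimates its parameter from samples of the current distribution. We therefore require the parameter to depend continuously on that distribution. Without such a requirement, one real number could encode everything.

**Definition 1 (Fits).** An *$n$-parameter fit* is a map $E:\mathcal R\to\mathbb R^n$ that is continuous in total variation. It is an *exact closure* if it is injective. It is *sufficient* if there is a map $\phi:\mathbb R^n\to\mathcal A$ such that $\phi\circ E$ is optimal from every $\rho\in\mathcal R$. No regularity is required of $\phi$.

Given an exact closure, put $\Omega=E(\mathcal R)$, $\rho_\omega=E^{-1}(\omega)$, and $f(\omega,a)=E(\mathcal T_a\rho_\omega)$. Then

$$
\mathcal T_a\rho_\omega=\rho_{f(\omega,a)}\qquad(\omega\in\Omega,\ a\in\mathcal A), \tag{5}
$$

which is the closure condition of Shen et al. Conversely, suppose that $\Omega$ is compact and that a continuous injective family $\rho_\omega$ contains $\mathcal I$ and satisfies (5). Its inverse then restricts to an exact closure.

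Let $N_{\rm cl}(K)$ be the least $n$ such that every system (2) with at most $K$ actions has an $n$-parameter exact closure, for every $\mathcal I$ in Assumption 1. Define $N_{\rm fb}(K)$ in the same way, asking only for a sufficient fit for each target. Taking $\phi=\psi_\star\circ E^{-1}$ shows that $N_{\rm fb}\le N_{\rm cl}$.

**Theorem 1.** For fixed $d$, $R$, $b$, and each of the three dissimilarities,

$$
N_{\rm fb}(K)\sim N_{\rm cl}(K)\sim n_d(K)\qquad(K\to\infty).
$$

Appendix A.6 derives this from Theorems 2 and 3. Both use

$$
P_r=\binom{r+d}{d},\qquad S_r=\frac{d}{2(d+1)}\,P_r\,r\log r.
$$

There are $P_r$ multi-indices $\alpha\in\mathbb N_0^d$ with $|\alpha|:=\sum_i\alpha_i\le r$. Symmetry among $\alpha_1,\dots,\alpha_d$ and $r-|\alpha|$ gives

$$
\sum_{|\alpha|\le r}|\alpha|=\frac{d}{d+1}\,rP_r. \tag{6}
$$

Since $S_{r+1}/S_r\to1$, one can choose $r=r(K)$ with $S_r\sim\log K$. Any such choice has $P_r\sim r^d/d!$ and $\log\log K\sim(d+1)\log r$. Solving for $r$ gives

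$$
S_r\sim\log K\quad\Longrightarrow\quad 2P_r\sim n_d(K). \tag{7}
$$

## 3 Exact Closure by Random Moments

Section 3.1 quantifies the smoothing in one step. Section 3.2 converts it into a closure and a stability certificate.

### 3.1 One-Step Smoothing

Every $\mathcal T_a$ maps the unit ball of signed measures into the same set,

$$\mathcal C=\{G\mu:\ \|\mu\|\le1,\ \operatorname{supp}\mu\subseteq Q\}.$$

**Lemma 1.** For all large $r$, there is $\delta_r\in(0,1/2)$ with

$$
\log\frac1{\delta_r}=\tfrac12r\log r+O(r),\qquad
\log\mathcal N(\mathcal C,\delta_r)\le\frac{P_r}{d+1}\Big(\tfrac12r\log r+O(r)\Big).
$$

The implied constants depend only on $d$ and $R$.

### 3.2 Closure and Stability Certificates

Let all $U_{k,z},U'_{k,z}$ be independent and uniform on $[-1,1]$, and define

$$
h(s)=\sum_{k\ge1}\frac{1}{4k^2(2k^2+1)^d}\sum_{\substack{z\in\mathbb Z^d\\|z|_\infty\le k^2}}
\Big(U_{k,z}\cos\frac{z\cdot s}{k}+U'_{k,z}\sin\frac{z\cdot s}{k}\Big). \tag{8}
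$$

This function is continuous and satisfies $|h|\le1$. The *random moment fit* is $E(\rho)=(\int h_i\,d\rho)_{i\le n}$, where the $h_i$ are independent copies of $h$. It can be estimated by sample averages, and its law does not depend on the system.

**Theorem 2.** There is $\Delta=\Delta(K,d,R,b)$, with $2\Delta\sim n_d(K)$ as $K\to\infty$, such that the following holds. Fix a system (2) with at most $K$ actions, a set $\mathcal I$ as in Assumption 1, and $n>2\Delta$. Then $\mathcal R$ is compact, and the random moment fit is almost surely an exact closure. Moreover, for each $0<\theta<1-2\Delta/n$, there is almost surely a finite $C$ with

$$
|\omega-\omega'|_\infty\le\|\rho_\omega-\rho_{\omega'}\|\le C|\omega-\omega'|_\infty^{\theta}\qquad(\omega,\omega'\in\Omega). \tag{9}
$$

**Corollary 1.** In Theorem 2, take any target and let $\mathbb D$ be total variation. Assumptions 1 and 2 of Shen et al. and all hypotheses of their Theorem 2 hold on $\Omega$, with zero storage function. In particular, a function of the $n$ moments is optimal for (OCP) on $\mathcal R$ and makes $\rho_\star$ asymptotically stable.

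Appendices A.1–A.3 contain the proofs.

**Intuition behind Theorem 2.** One step multiplies the number of possible distributions by $K$, but it shrinks a mode of degree $j$ by roughly $j^{-j/2}$. The product of these factors over the first $P_r$ modes is about $e^{-S_r}$. Once $S_r$ exceeds $\log K$, the actions cannot fill $P_r$ dimensions. Avoiding self-intersections doubles the number of coordinates.

## 4 A Matching Lower Bound

Section 4.1 shows that a bounded drift can attain all these contraction factors at once. Section 4.2 shows that the doubling is also necessary.

### 4.1 Realizing Affine Parameter Dynamics

**Lemma 2.** Let $r\ge4$ and $D=P_r-1$, and index the coordinates of $\mathbb R^{2D+4}$ by $0,\dots,2D+3$. There are $\beta\in(0,1)$, numbers $H_j\ge1$, and a finite set $Y\subset Q$ with the following properties.

1. $\sum_{j=1}^D\log(H_j/\beta)=S_r+O(rP_r)$.
2. There is an injective affine map $x\mapsto\sigma_x$ from $X=\{x:|x|_1\le\beta\}$ to the mixtures of $N(y,I_d)$, $y\in Y$.
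3. Suppose that an affine map $F(x)=v+\sum_jx_jv_j$ satisfies
$$
|v|_1+\sum_jH_j|v_j|_1\le\beta. \tag{10}
$$
Then $F(X)\subseteq X$, and some Borel drift $g:\mathbb R^d\to Y$ satisfies $G(g_\#\sigma_x)=\sigma_{F(x)}$ for all $x\in X$.

### 4.2 An Obstruction to Optimal Feedback

**Theorem 3.** For every $r\ge4$, there is a system (2) with $K_r$ actions, where $\log K_r=S_r+O(rP_r)$, and a target with the following property. For every nonempty $\mathcal I$, each sufficient fit has at least $2P_r-1$ parameters.

Appendices A.4 and A.5 contain the proofs.

**Intuition behind Theorem 3.** Most actions write a digit into one mode and shift the modes cyclically. The resulting distributions fill a $D$-dimensional box. A few further actions copy part of the box onto the faces of a complex that does not embed in $\mathbb R^{2D}$. We arrange the dynamics so that disjoint faces require different actions.

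The obstruction also affects distributions reached in finite time. For total variation cost, $V_\star$ is continuous, so the set of optimal actions cannot grow under a small perturbation of the distribution. Any fit with too few parameters therefore assigns arbitrarily close values to reachable distributions with no common optimal action.

## 5 Continuous Action Sets

The count in Theorem 1 diverges with $K$. For an interval of actions, closure already fails in an elementary example.

**Proposition 1.** Let $d=1$ and $g(s,a)=\tanh s+a$ with $\mathcal A=[-\bar a,\bar a]$, $\bar a>0$. For every nonempty $\mathcal I$ and every $n$, there is no $n$-parameter exact closure.

Certifying one policy, or approaching the optimal cost, requires less than closure under every action.

**Theorem 4.** Let $\mathcal A\subset\mathbb R^m$ be compact, let $|g(s,a)-g(s,a')|\le L|a-a'|$ for all $s$, and let Assumption 1 hold.

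1. Let $\psi$ be a policy that is $\Lambda$-Lipschitz in total variation. Let $\mathcal R_\psi$ be the closure of the union of its trajectories from $\mathcal I$. A random moment fit with finitely many parameters is almost surely injective on $\mathcal R_\psi$ and satisfies (9) there for some $\theta>0$. As $\Lambda\to\infty$, it suffices to take $n=(1+o(1))\,n_d(\Lambda^m)$.
2. Let $\mathbb D$ be total variation and fix a target. For small $\varepsilon>0$, there is a finite subset of $\mathcal A$ containing $a_\star$ whose use raises $V_\star$ by at most $\varepsilon$. Theorem 2 and Corollary 1 apply to it with
$$
n=O\Big(\big(\log\varepsilon^{-1}/\log\log\varepsilon^{-1}\big)^{d/(d+1)}\Big).
$$

Appendices A.7 and A.8 contain the proofs. We do not claim that the counts in Theorem 4 are sharp.

## 6 Conclusion

For bounded drift and Gaussian noise, every finite action set gives an exact finite-dimensional DMDP. In the worst case, representing the distribution and choosing an optimal action require the same number of parameters to first order.

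These results concern exact representation and exact optimality. By (3), the constant action $a_\star$ already stabilizes the systems considered here, generally at a higher cost. The set $\Omega$ may be fractal, and we give no efficient algorithm for computing $f$. The extremal drifts take finitely many values and depend on $K$. The sharp count for smooth drifts remains open.

## Appendix A: Proofs of the Main Results

The lower bound uses two published theorems.

**Purification** (Dvoretzky et al., 1951). Consider finitely many nonatomic probability measures $\gamma_i$ on $\mathbb R^d$ and finitely many Borel functions $p_z\ge0$ with $\sum_zp_z=1$. There is a Borel partition $(A_z)$ with $\gamma_i(A_z)=\int p_z\,d\gamma_i$ for all $i$ and $z$.

**Van Kampen–Flores** (Matoušek, 2003, Section 5.1). Consider the set of probability vectors in $\mathbb R^{2D+3}$ with at most $D+1$ nonzero entries. Every continuous map from this set to $\mathbb R^{2D}$ takes the same value at two vectors with disjoint supports.

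### A.1 Proof of Lemma 1

The Hermite expansion is $\varphi(s-y)=\varphi(s)\sum_\alpha y^\alpha\mathrm{He}_\alpha(s)/\alpha!$. By Cauchy–Schwarz, $\chi_\alpha=\varphi\,\mathrm{He}_\alpha/\sqrt{\alpha!}$ has $\|\chi_\alpha\|\le1$. Thus every element of $\mathcal C$ has the form $\sum_\alpha z_\alpha\chi_\alpha$ with $|z_\alpha|\le R^{|\alpha|}/\sqrt{\alpha!}$.

Put $A=e^{dr/2}$ and $\varsigma=R/\sqrt r$, and take $r$ large enough that $\varsigma\le1/2$. Since $r^{|\alpha|}/\alpha!\le e^{dr}$, we have $|z_\alpha|\le A\varsigma^{|\alpha|}$.

Discarding the terms with $|\alpha|>r$ costs at most

$$A(2\varsigma)^r\sum_\alpha2^{-|\alpha|}=2^dA(2\varsigma)^r.$$

Round each remaining coefficient toward zero to a multiple of $A\varsigma^r$. This costs at most $P_rA\varsigma^r\le2^dA(2\varsigma)^r$. We may therefore take $\delta_r=2^{d+1}A(2\varsigma)^r$, which has the stated size.

The rounded coefficient with index $\alpha$ takes at most $3\varsigma^{|\alpha|-r}$ values. By (6),

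$$
\log\mathcal N(\mathcal C,\delta_r)\le P_r\log3+\frac{rP_r}{d+1}\log\frac1\varsigma.\qquad\square
$$

### A.2 Proof of Theorem 2

**Step 1: Dimension.** Choose $r=r(K)$ in the range of Lemma 1 with $S_r\sim\log K$. Put $\delta=\delta_r$, $M=\mathcal N(\mathcal C,\delta)$, and

$$
\Delta=\max\Big\{b,\ \frac{\log(KM)}{\log(1/\delta)},\ P_r\Big\}.
$$

Lemma 1 gives

$$
\frac{\log(KM)}{\log(1/\delta)}\le(1+o(1))\Big(\frac{dP_r}{d+1}+\frac{P_r}{d+1}\Big).
$$

Hence $2\Delta\sim2P_r\sim n_d(K)$ by (7).

Let $\mathcal R^\circ$ be the set of distributions reached from $\mathcal I$ in finitely many steps. Its closure is $\mathcal R$, and $\mathcal R^\circ=\mathcal I\cup\bigcup_a\mathcal T_a\mathcal R^\circ$. The operator $\mathcal T_a$ maps a ball with center $\eta$ and radius $t$ into $\mathcal T_a\eta+t\,\mathcal C$. Therefore

$$
\mathcal N(\mathcal R^\circ,\delta t)\le\mathcal N(\mathcal I,\delta t)+KM\,\mathcal N(\mathcal R^\circ,t). \tag{11}
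$$

Starting from $\mathcal N(\mathcal R^\circ,1)=1$, induction gives $\mathcal N(\mathcal R^\circ,\delta^k)=O((k+1)\delta^{-k\Delta})$. Thus $\mathcal R$ is compact, and

$$
\mathcal N(\mathcal R,t)=O(t^{-\Delta'})\qquad\text{for every }\Delta'>\Delta. \tag{12}
$$

**Step 2: One pair.** After adjusting the constants, (4) holds throughout $\mathcal R$. Indeed, it holds uniformly for $G\mu$ when $\mu$ is a probability measure on $Q$, and it passes to limits.

Let $\eta=\rho-\rho'$ with $\rho,\rho'\in\mathcal R$. Let $\bar\eta$ be its image on the torus $\mathbb R^d/2\pi k\mathbb Z^d$. The projection is injective on $\{|s|<\pi k\}$, so

$$
\|\eta\|\le\|\bar\eta\|+2|\eta|(|s|\ge\pi k).
$$

The Fourier series of $\bar\eta$ converges absolutely, which gives $\|\bar\eta\|\le\sum_{z\in\mathbb Z^d}|\hat\eta(z/k)|$. By (4), uniformly in the pair,

$$
\|\eta\|\le\sum_{|z|_\infty\le k^2}|\hat\eta(z/k)|+O(k^de^{-ck^2/2}).
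$$

Suppose that $k$ is large and $\|\eta\|\ge2^{-k-1}$. Some term of the last sum is then at least $2^{-k-2}(2k^2+1)^{-d}$. In the expansion of $\int h\,d\eta$ given by (8), one uniform variable consequently has a coefficient of size at least $c'k^{-4d-2}2^{-k}$. Conditioning on all other variables, and using the independence of the $n$ features, gives

$$
\mathbb P\big(|E(\rho)-E(\rho')|_\infty\le3t\big)\le\big(C'k^{4d+2}2^kt\big)^n. \tag{13}
$$

**Step 3: All pairs.** Choose $\Delta'>\Delta$ with $\theta<1-2\Delta'/n$, and put $t_k=2^{-k/\theta}$. By (12), $\mathcal R$ contains a $t_k$-net of size $O(t_k^{-\Delta'})$.

Call $k$ bad if two points of this net are at distance at least $2^{-k-1}$ and have fits within $3t_k$. By (13),

$$
\mathbb P(k\text{ is bad})=O\Big(k^{(4d+2)n}\,2^{-k[(n-2\Delta')/\theta-n]}\Big).
$$

The bracket is positive, so these probabilities are summable. Almost surely there is $k_0$ such that no $k\ge k_0$ is bad and $2t_k\le2^{-k-1}$ for all such $k$.

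The first inequality in (9) follows from $|h_i|\le1$. Now suppose that $k\ge k_0$ and $\|\rho-\rho'\|\ge2^{-k}$. The nearest net points are at distance at least $2^{-k-1}$, so

$$
|E(\rho)-E(\rho')|_\infty>3t_k-2t_k=t_k.
$$

For distinct $\rho,\rho'$, take the least such $k$. Then

$$\|\rho-\rho'\|\le2^{k_0+1}2^{-k}\le2^{k_0+1}|E(\rho)-E(\rho')|_\infty^\theta.$$

This proves injectivity and (9). $\square$

### A.3 Proof of Corollary 1

Every member of $\mathcal R$ has a density by (4), and $\rho_\star\in\mathcal R$ by (3). Put $\omega_\star=E(\rho_\star)$. Inequality (9) bounds the stage cost above and below by class-$\mathcal K$ functions of $|\omega-\omega_\star|$. This gives compatibility, as well as dissipativity with zero storage.

Holding $a_\star$ shows that $V_\star$ is finite. Applying one action sequence to two initial distributions and using (3) gives

$$
|V_\star[\rho]-V_\star[\rho']|\le\frac{\|\rho-\rho'\|}{1-\kappa},\qquad V_\star[\rho_\star]=0.
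$$

Thus $U_\star(\omega)=V_\star[\rho_\omega]$ is continuous, nonnegative, and at most $C|\omega-\omega_\star|^\theta/(1-\kappa)$. The policy $\phi_\star(\omega)=\psi_\star(\rho_\omega)$ is optimal, preserves $\Omega$, and satisfies the Bellman identity. At $\omega_\star$, that identity forces the successor to have value zero, so $\omega_\star$ is fixed. These are the remaining hypotheses. $\square$

### A.4 Proof of Lemma 2

**Step 1: Bounded unbiased estimators.** Put $q=3r$ and $\vartheta(y)=\sqrt q\sin(y/\sqrt q)$ for $y\in\mathbb R$. For $0\le j\le q$, expand

$$
\vartheta(y)^j=q^{j/2}\sum_{|l|\le j}c_{jl}e^{ily/\sqrt q},\qquad\sum_l|c_{jl}|\le1.
$$

Define $u_j(s)=q^{j/2}\sum_lc_{jl}e^{l^2/(2q)}e^{ils/\sqrt q}$. This function is real, and for $\xi\sim N(0,1)$,

$$
\mathbb E\,u_j(y+\xi)=\vartheta(y)^j,\qquad|u_j|\le e^{q/2}q^{j/2}.
$$

**Step 2: Dual measures.** Let $R_0=\min\{1,R\}/2$. Choose $y_0,\dots,y_q\in[0,R]$ with $\vartheta(y_k)=kR_0/q$. Let $\pi_k$ be the Lagrange polynomials for the nodes $kR_0/q$. Define $\nu_j(\{y_k\})$ to be the coefficient of degree $j$ in $\pi_k$.

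Interpolation gives $\int\vartheta^i\,d\nu_j=\mathbf 1_{i=j}$ for $0\le i,j\le q$. The product formula for $\pi_k$ gives

$$
\|\nu_j\|\le\sum_{k=0}^q\frac{2^q(q/R_0)^q}{k!\,(q-k)!}\le(4e/R_0)^q.
$$

For $\alpha\in\{0,\dots,q\}^d$, let $u_\alpha$ and $\nu_\alpha$ be the corresponding tensor products, and put $Y=\{y_0,\dots,y_q\}^d$. Then $\int u_\alpha\,d(G\nu_{\alpha'})=\mathbf 1_{\alpha=\alpha'}$. In particular, $\nu_\alpha$ has total mass zero when $\alpha\ne0$.

**Step 3: Coordinates.** For $r\ge4$, we have $(q+1)^d\ge2(r+1)^d+3\ge2D+5$. We can therefore choose distinct nonzero indices $\alpha(0),\dots,\alpha(2D+3)$. Choose them so that $\alpha(1),\dots,\alpha(D)$ are exactly those with $1\le|\alpha|\le r$. Put

$$
\beta=(q+1)^{-d}\Big(\frac{R_0}{4e}\Big)^{dq},\qquad H_j=2e^{dq/2}q^{|\alpha(j)|/2}.
$$

For $1\le j\le D$, we have $\log(H_j/\beta)=\frac12|\alpha(j)|\log r+O(r)$. Property 1 follows from (6).

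Let $\bar\mu$ be uniform on $Y$, and define

$$\mu_x=\bar\mu+\sum_jx_j\nu_{\alpha(j)},\qquad\sigma_x=G\mu_x.$$

For $x\in X$, the perturbation has mass zero and norm at most $(q+1)^{-d}$. Hence $\mu_x$ is a probability measure. The functions $\tilde u_j=u_{\alpha(j)}-\int u_{\alpha(j)}\,d(G\bar\mu)$ satisfy

$$
|\tilde u_j|\le H_j,\qquad\int\tilde u_j\,d\sigma_x=x_j. \tag{14}
$$

This proves property 2.

**Step 4: The drift.** Write $\tilde u=(\tilde u_j)_j$. By (10) and (14), $F(\tilde u(s))\in X$ for every $s$. Averaging against $\sigma_x$ shows that $F(x)\in X$.

Apply purification to $p_z(s)=\mu_{F(\tilde u(s))}(\{z\})$, $z\in Y$, and the measures $N(y,I_d)$, $y\in Y$. Set $g=z$ on $A_z$. Every $\sigma_x$ is a mixture of these Gaussians, so

$$
g_\#\sigma_x=\int\mu_{F(\tilde u(s))}\,\sigma_x(ds)=\mu_{F(x)}.
$$

The last equality uses affinity and (14). This proves property 3. $\square$

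### A.5 Proof of Theorem 3

We specify each action by an affine map satisfying (10), and identify $x\in X$ with $\sigma_x$. Let $e_j$ denote the coordinate vectors.

**Step 1: Shift actions fill a box.** For $1\le j\le D$, put $m_j=\lceil2DH_j/\beta\rceil\ge2$. Define

$$
B=\prod_{j=1}^Dm_j,\qquad w_1=\beta/2,\qquad w_{j+1}=w_j/m_j.
$$

For $l=0,\dots,B-1$, introduce

$$
F^{\rm shift}_l(x)=\Big(\frac{lw_1}{B}+\frac{x_D}{m_D}\Big)e_1+\sum_{j=1}^{D-1}\frac{x_j}{m_j}e_{j+1}.
$$

The constant part and the linear part each contribute at most $\beta/2$ to (10).

The box $\mathcal B=\{\sum_{j=1}^Dx_je_j:0\le x_j\le w_j\}$ lies in $X$. Since $w_D/m_D=w_1/B$, its image under $F_l^{\rm shift}$ is the slab of $\mathcal B$ on which $lw_1/B\le x_1\le(l+1)w_1/B$. These slabs cover $\mathcal B$.

Consequently, for each $x\in\mathcal B$ and each $k$, some sequence of $k$ actions sends a point of $\mathcal B$ to $x$. By (3), the same sequence sends any initial distribution to within $2\kappa^k$ of $\sigma_x$. Thus $\sigma_x\in\mathcal R$ for all $x\in\mathcal B$.

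**Step 2: Face actions fill a complex.** Put $\lambda=\beta/(2\sum_{j=0}^{2D+3}H_j)<1/2$. Condition (10) holds whenever $|v|_1\le\beta/2$ and every $|v_j|_1\le\lambda$.

Let $0<\epsilon\le\lambda w_D/2$, to be fixed in Step 3. For each $(D+1)$-element set $J=\{i_0<\dots<i_D\}\subseteq\{1,\dots,2D+3\}$, introduce

$$
F_J^{\rm face}(x)=\epsilon e_{i_0}+\frac{\epsilon}{w_D}\sum_{j=1}^Dx_j(e_{i_j}-e_{i_0}).
$$

This satisfies (10). It maps the simplex $\{x\in\mathcal B:\sum_jx_j\le w_D\}$ onto $\epsilon\operatorname{conv}\{e_i:i\in J\}$. Hence $\mathcal R$ contains $\sigma_x$ for every $x$ in

$$
\Sigma=\bigcup_J\epsilon\operatorname{conv}\{e_i:i\in J\}.
$$

**Step 3: The target.** Put $\zeta=\beta/4$, $p(t)=(\zeta+t)e_0$, and $\rho_\star=\sigma_{p(0)}$. Add the actions

$$
F^{\rm hold}(x)=p\big(\lambda(x_0-\zeta)\big),\qquad
F_i^{\rm exit}(x)=p\big(\lambda(x_0+\epsilon-x_i)\big)\quad(1\le i\le2D+3).
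$$

They satisfy (10), and the holding action fixes the target.

For each of the three dissimilarities, $\ell(x)=\mathbb D(\sigma_x\|\rho_\star)$ is finite and convex on $X$ and vanishes only at $p(0)$. In the Kullback–Leibler case, finiteness follows because the log ratio of the two densities is $O(1+|s|)$.

The sphere $|x-p(0)|_1=\lambda\zeta$ lies in the interior of $X$, so $\ell$ has a positive minimum $\ell_{\min}$ on it. By convexity, $\ell\ge\ell_{\min}$ on

$$Z=\{x\in X:|x_0-\zeta|\ge\lambda\zeta\}.$$

Convexity also shows that $\ell(p(t))$ is strictly increasing and $O(t)$ on $[0,\zeta]$. The same is true of

$$W(t)=\sum_{k\ge0}\ell(p(\lambda^kt)).$$

Neither $\ell_{\min}$ nor $W$ depends on $\epsilon$. Fix $\epsilon$ small enough that $W(\epsilon)<\ell_{\min}$.

**Step 4: Optimal actions.** From $p(t)$ with $0\le t\le\epsilon$, holding leads to $p(\lambda t)$ and every other action leads into $Z$. Holding forever costs $W(t)<\ell_{\min}$. Therefore $V_\star[\sigma_{p(t)}]=W(t)$.

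Now let $x\in\Sigma$, so that $x_0=0$. The shift, face, and holding actions all lead into $Z$, where the value is at least $\ell_{\min}$. Exit action $i$ leads to a point of value $W(\lambda(\epsilon-x_i))<\ell_{\min}$. Thus the optimal actions at $\sigma_x$ are exactly the exit actions $i$ that maximize $x_i$. Each such $i$ lies in the support of $x$.

**Step 5: Conclusion.** Let $E$ be a fit with at most $2D$ parameters. Apply van Kampen–Flores to $x\mapsto E(\sigma_x)$ on $\Sigma$. It gives two points with the same fit and disjoint supports. They have no common optimal action, so $E$ is not sufficient. Hence at least $2D+1=2P_r-1$ parameters are needed.

The number of actions is $K_r=B+\binom{2D+3}{D+1}+2D+4$. Lemma 2 gives $\log B=S_r+O(rP_r)$, and the remaining terms are $e^{O(D)}$. $\square$

### A.6 Proof of Theorem 1

Theorem 2 gives $N_{\rm cl}(K)\le(1+o(1))n_d(K)$. For the other direction, take the largest $r$ with $K_r\le K$. Since $\log K_r\sim S_r\sim\log K_{r+1}$, we have $S_r\sim\log K$. Theorem 3 and (7) give

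$$N_{\rm cl}(K)\ge N_{\rm fb}(K)\ge2P_r-1\sim n_d(K).\qquad\square$$

### A.7 Proof of Proposition 1

Put $T=\mathcal T_0$. By (3), it has a fixed distribution $\rho_\star$, which belongs to $\mathcal R$. We identify measures with their densities and put $v=\rho_\star'$.

The map $a\mapsto\mathcal T_a$ is continuously differentiable in operator norm. The partial derivatives of

$$
\Gamma(a_0,\dots,a_n)=\mathcal T_{a_0}\cdots\mathcal T_{a_n}\rho_\star
$$

at zero are $-v,-Tv,\dots,-T^nv$. If these are linearly independent, then $\Gamma$ is injective near zero. An $n$-parameter exact closure would then give a continuous injection of an $(n+1)$-ball into $\mathbb R^n$, which is impossible.

It remains to prove independence. Both $G$ and $\tanh_\#$ are injective on signed measures, so $T$ is injective. Any linear dependence therefore reduces to $v=T\eta$, where $\eta$ is a finite linear combination of the $T^jv$.

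The measure $\tanh_\#\rho_\star$ has density $p$ given by $p(\tanh s)=\rho_\star(s)\cosh^2s$. By the Gaussian decay of $\rho_\star$ and $\rho_\star'$, its extension by zero is absolutely continuous. Hence $v=G(p')$, and injectivity of $G$ gives $p'=\tanh_\#\eta$. Integrating over $(\tanh s,1)$ yields

$$
\rho_\star(s)\cosh^2s=-\int_s^\infty\eta. \tag{15}
$$

For $s\ge2$, we have $|\int_s^\infty v|=\rho_\star(s)\le\varphi(s-1)$. We also have $|T^jv(s)|\le\|v\|\varphi(s-1)$ for $j\ge1$. The right side of (15) is thus $O(e^s\varphi(s))$.

On the other hand, $\rho_\star(s)\ge\varphi(s)\int_0^1p$ for $s\ge2$, and $\int_0^1p>0$. The left side of (15) is therefore at least a positive multiple of $e^{2s}\varphi(s)$. This is a contradiction as $s\to\infty$. $\square$

### A.8 Proof of Theorem 4

Since $\|\varphi(\cdot-y)-\varphi(\cdot-y')\|\le|y-y'|$, every probability measure satisfies

$$
\|\mathcal T_a\rho-\mathcal T_{a'}\rho\|\le L|a-a'|. \tag{16}
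$$

**Part 1.** We may assume $L>0$. Put $K=\lceil(1+4L\Lambda)^m\rceil$ and choose $r,\delta,M$ as in Appendix A.2.

On the probability measures in a ball of radius $t$, the values of $\psi$ have diameter at most $2\Lambda t$. A volume bound gives a $(\delta t/L)$-net of these values with at most $(1+4L\Lambda/\delta)^m\le K\delta^{-m}$ points. By (16), the closed-loop image of those measures is covered by at most $K\delta^{-m}M$ balls of radius $2\delta t$.

Thus (11) holds for the closed loop with $2\delta$ in place of $\delta$ and $K\delta^{-m}M$ in place of $KM$. The resulting covering exponent is at most

$$
\max\Big\{b,\ \frac{\log(K\delta^{-m}M)}{\log(1/(2\delta))}\Big\}\le(1+o(1))P_r.
$$

Steps 2 and 3 of Appendix A.2 apply unchanged to $\mathcal R_\psi$. Finally, $2P_r\sim n_d(K)\sim n_d(\Lambda^m)$.

**Part 2.** For an integer $H$, take an $H^{-2}$-net of $\mathcal A$ that contains $a_\star$ and has $O(H^{2m})$ points. From any $\rho_0$, choose an action sequence of cost at most $V_\star[\rho_0]+1/H$. This cost is at most $1+2/(1-\kappa)$, so some $k<H$ has $\|\rho_k-\rho_\star\|=O(1/H)$.

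Round the first $k$ actions to the net, and hold $a_\star$ afterwards. By (3) and (16), the two trajectories stay within $LH^{-2}/(1-\kappa)$ through time $k$. The first $k$ stages therefore add $O(1/H)$ to the cost, and the remaining stages cost $O(1/H)$ by (3). Take $H$ of order $1/\varepsilon$ and apply Theorem 2 and Corollary 1. $\square$

## Appendix B: Comparison with Earlier Work

**Parameterized DMDPs.** The problem, the closure condition, and the compatibility condition come from Shen et al. (2026). Their Lyapunov arguments begin after a closed family is supplied. Theorem 2 supplies one for a general nonlinear class, Theorem 3 limits its compression, and Proposition 1 gives a system for which none exists in the sense of Definition 1.

**Gaussian mixtures and moments.** Bounding the entropy of mixtures through their moments is standard (Ghosal and van der Vaart, 2001), as is the Hermite expansion in Lemma 1 (Wu and Yang, 2020). For $d=1$ and a fixed bounded mixing support, Ma et al. (2024, Theorem 1) show that uniform accuracy $\varepsilon$ requires $\Theta(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ mixture components. Theorem 4 obtains $\varepsilon$-optimal control with a number of parameters of the order of the square root of this quantity, because it represents only the distributions produced by the quantized system. Tuan and Hiep (2026) obtain sharp rates for approximate recovery of mixtures from polynomial moments. Figueiredo et al. (2024) bound propagation errors over finite horizons, and Zuyev et al. (2024) estimate linear widths for infinite-dimensional control systems. These results concern positive approximation error.

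**Attractors and embeddings.** The covering recursion (11) follows the method of Mañé (1981). Balancing branching against volume contraction is familiar from Douady and Oesterlé (1980) and Falconer (1988). The passage from covering numbers to a Hölder inverse follows Sauer et al. (1991) and Hunt and Kaloshin (1999). Amir et al. (2023) use generic moments to separate finitely supported measures. The shift in Appendix A.5 is a standard self-affine tiling of a box. The contributions here are the sharp count over all bounded drifts, the realization in Lemma 2 that attains it, and the construction that makes the embedding obstruction affect optimal actions. We know of no earlier determination of either count in Theorem 1.

**Finite-dimensional filters.** Nonexistence results such as that of Hazewinkel et al. (1983) concern conditional distributions driven by observations. Proposition 1 is an analogue for controlled marginal distributions, and its proof uses a comparison of Gaussian tails.
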